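\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\textup{(\textbf{\alph*})},leftmargin=0.9cm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gf}{\varphi}
\newcommand{\env}[1]{\varphi^{p}_{#1}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Fcrit}{Fcrit}
\DeclareMathOperator{\Mcrit}{Mcrit}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

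\title{Smooth envelopes of every order without spurious minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The high-order Moreau envelope $\env{\gamma}$ keeps the minimizers of $\gf$. However, it is differentiable only under regularity assumptions, and it need not be twice differentiable even for convex $\gf$. We show that both defects can be removed within an arbitrarily small change of $\gamma$. Let $p=m+\alpha$ with $m\in\mathbb N$ and $0<\alpha\le1$, and let $\theta>1$. For every lower semicontinuous, high-order prox-bounded $\gf$ on $\R^n$, we construct a $\mathcal C^{m,\alpha}$ function $S$ with $\env{\gamma}\le S\le\env{\gamma/\theta}$, each of whose critical points is a proximal fixed point of $\gf$ or a strict saddle. Its H\"older seminorm is $O(n^{(p-2)_+}/\gamma)$, uniformly in $\gf$. Without the condition on critical points, the optimal order is $n^{(p-2)_+/2}/\gamma$, and for convex $\gf$ it is attained by a convex $S$. This extends the Lasry--Lions theorem from $\mathcal C^{1,1}$ to all orders. If $\gf$ is semialgebraic and $p$ is large, then every second-order stationary point of $S$ is a local minimizer of $\gf$, with no genericity assumption.
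\end{abstract}

\section{Introduction}

A standard way to minimize a nonsmooth function is to run a smooth method on a surrogate. One asks three things of the surrogate. It should have as many Lipschitz derivatives as the method needs, it should have the same minimizers, and it should give the method no new place to stop.

For a proper lower semicontinuous (lsc) function $\gf:\R^n\to\R\cup\{+\infty\}$, the classical candidate is the \emph{Moreau envelope} \cite{Moreau}
\[
\gf_\gamma(x):=\inf_{y}\Big(\gf(y)+\frac1{2\gamma}\|x-y\|^2\Big).
\]
For convex $\gf$ and first-order methods it meets all three demands. For nonconvex $\gf$ it is smooth locally, under prox-regularity \cite{PR}. A power $p>1$ in place of the square gives the \emph{high-order Moreau envelope} (HOME) and the \emph{high-order proximal operator} (HOPE),
\[
\env{\gamma}(x):=\inf_{y}\Big(\gf(y)+\frac1{p\gamma}\|x-y\|^p\Big),\qquad
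\prox^p_{\gamma\gf}(x):=\argmin_{y}\Big(\gf(y)+\frac1{p\gamma}\|x-y\|^p\Big);
\]
see \cite{KT,ItsOPT,KA}.

Kabgani and Ahookhosh \cite{KA} propose these objects as the basis of a high-order smoothing theory for nonconvex problems. Critical points of HOME are fixed points of HOPE, and hence Mordukhovich critical points of $\gf$. Points that are critical only in the sense of Clarke are thus discarded. They prove that HOME has a H\"older gradient near a $p$-calm point at which $\gf$ is $q$-prox-regular with $q\ge\max\{2,p\}$, and they leave $q<p$ open. Their later tensor envelopes are likewise $\mathcal C^1$ under a single-valuedness hypothesis \cite{TEE}. Yet the framework of \cite{ItsOPT} calls for both first- and second-order methods on the envelope, and HOME cannot support these in general (Example~\ref{ex:fail}).

Other techniques meet some of the three demands. The \emph{Lasry--Lions double envelope} \cite{LL,AA,STP} of a prox-bounded lsc function is $\mathcal C^{1,1}$ and lies between two Moreau envelopes. See \cite{Bernard} for its relation to Ilmanen's insertion lemma and \cite{Cepedello} for $\mathcal C^{1,\alpha}$ variants. These constructions stop at one Lipschitz derivative, and in Hilbert space they must \cite{Wells,NS}. \emph{Integral convolution} \cite{DBW,AH} gives more derivatives, but it moves the minimizers, and it can create a local minimizer by closing a narrow descending channel. For indicator functions one has the \emph{regularized distance} of Whitney, Calder\'on and Zygmund \cite[Chapter~VI]{Stein}, which does not control critical points. Every closed convex set is also the minimizer set of a $\mathcal C^\infty$ convex function \cite{AF}. Finally, a nonsmooth strict saddle property holds for \emph{almost every linear perturbation} of a semialgebraic function \cite{DIL,DD}, but it may fail for the function itself.

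We show that the order $p$ of HOME is exactly the order of smoothness available between two nearby envelopes, and that the three demands can be met together.

\subsection{Contribution}
Write $p=m+\alpha$ with $m\in\mathbb N$ and $0<\alpha\le1$, and let $[S]_p$ be the $\alpha$-H\"older constant of $D^mS$ on $\R^n$. Fix any $\theta>1$.

\begin{description}[leftmargin=0pt]
\item[(i) Smooth envelopes of arbitrary lsc functions.]
For every high-order prox-bounded lsc $\gf$, there is $S$ with
\[
\env{\gamma}\le S\le\env{\gamma/\theta},\qquad [S]_p\le C(p,\theta)\,n^{(p-2)_+}/\gamma,
\]
such that every critical point of $S$ is a proximal fixed point of $\gf$ or a strict saddle (Theorem~\ref{th:main}). The last property is quantitative, with dimension-free constants. Neither prox-regularity nor calmness is assumed. For $p=3$, the surrogate has a globally Lipschitz Hessian, the same minimizers as $\gf$, and no new local minimizers.

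\item[(ii) Optimal bounds and convexity.]
If the condition on critical points is dropped, the bound improves to $Cn^{(p-2)_+/2}/\gamma$. For convex $\gf$, a convex $S$ attains this bound (Theorem~\ref{th:convex}). Both the order of smoothness and this power of $n$ are optimal (Theorem~\ref{th:lower}).

\item[(iii) High order removes degenerate saddles.]
If $\gf$ is semialgebraic and $p$ is large, every second-order stationary point of $S$ is a local minimizer of $\gf$ (Theorem~\ref{th:semialg}). No perturbation of $\gf$ is needed. No fixed order, and in particular no quadratic envelope, has this property for all such $\gf$ and all $\gamma$ (Example~\ref{ex:order}).
\end{description}

The proof of (i) has two main ingredients. The first is a modification of HOME whose slope is comparable, from above and from below, to a power of a Lipschitz function (Proposition~\ref{pr:slope}). The second is that the negative curvature of a Lasry--Lions envelope survives mollification at relative scale $1/n$ (Lemma~\ref{le:fixed}).

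\subsection{Organization}
Section~\ref{sec:prelim} collects notation and two smoothing lemmas. Section~\ref{sec:slope} builds the envelope with controlled slope. Section~\ref{sec:smooth} proves the smoothing theorems and the lower bound. Section~\ref{sec:opt} draws consequences for optimization, and Section~\ref{sec:disc} states what remains open.

\section{Preliminaries and notation}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $B(x;r)$ for a closed ball, $t_+:=\max\{t,0\}$, and $\iota_Q$ for the indicator function of $Q$. Derivatives are measured in the multilinear operator norm, which by symmetry equals $\max_{\|h\|=1}|D^kS(x)[h]^k|$. Throughout, $p=m+\alpha$ as above, and
\[
[S]_p:=\sup_{x\ne y}\frac{\|D^mS(x)-D^mS(y)\|}{\|x-y\|^\alpha}.
\]
Unless stated otherwise, \emph{the positive constants $c,C,C_k$ depend only on $p$, $\theta$ and $k$}. They may change from line to line.

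The Fr\'echet and Mordukhovich subdifferentials are $\widehat\partial$ and $\partial$ \cite{RW}, and $\Fcrit(\gf)\subseteq\Mcrit(\gf)$ are the corresponding critical sets. We say that $\psi$ \emph{touches} $G$ from above at $x$ if $\psi\ge G$ near $x$ and $\psi(x)=G(x)$. If $\psi$ is differentiable at $x$, this forces $\widehat\partial G(x)\subseteq\{\nabla\psi(x)\}$. A \emph{strict saddle} of $S$ is a critical point near which $S$ is $\mathcal C^2$ and at which $\nabla^2S$ has a negative eigenvalue.

Following \cite{KA}, $\gamma^{\gf,p}$ is the supremum of all $\gamma$ with $\env{\gamma}\not\equiv-\infty$, and $\gf$ is \emph{high-order prox-bounded} if such a $\gamma$ exists. One has $\gamma^{\gf,p}=+\infty$ when $\gf$ is convex or bounded below. The set of \emph{proximal fixed points} is $\Fix(\prox^p_{\gamma\gf}):=\{x\mid x\in\prox^p_{\gamma\gf}(x)\}$.

\begin{fact}[HOME and HOPE {\cite{ItsOPT,KA}}]\label{fa:home}
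Let $\gf$ be proper and lsc, and let $0<\gamma<\gamma^{\gf,p}$.
\begin{enumerate}
\item $\env{\gamma}$ is finite and continuous, and $\prox^p_{\gamma\gf}(x)$ is nonempty for every $x$.
\item If $y\in\prox^p_{\gamma\gf}(x)$, then $\gamma^{-1}\|x-y\|^{p-2}(x-y)\in\widehat\partial\gf(y)$.
\item $\env{\gamma}\le\gf$, and the two functions have the same infimum and the same minimizers.
\end{enumerate}
\end{fact}

\begin{fact}[Lasry--Lions envelope]\label{fa:LL}
Let $u:\R^n\to\R$ be $1$-Lipschitz, let $0<\mu<\lambda$, and put
\begin{equation}\label{eq:LL}
g(x)=L_{\lambda,\mu}u(x):=\max_z\min_y\Big(u(y)+\frac{\|y-z\|^2}{2\lambda}-\frac{\|z-x\|^2}{2\mu}\Big).
\end{equation}
\begin{enumerate}
\item $g$ is $1$-Lipschitz and $u-\lambda/2\le g\le u$. The optimal points satisfy $\|y-z\|\le\lambda$ and $\|z-x\|\le\mu$. Moreover, $|L_{\lambda,\mu}u-L_{\lambda',\mu'}u|\le\frac12(|\lambda-\lambda'|+|\mu-\mu'|)$.
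\item $g\in\mathcal C^{1,1}$, and $-\mu^{-1}I\preceq\nabla^2g\preceq(\lambda-\mu)^{-1}I$ almost everywhere.
\item A point $z$ attains the maximum in \eqref{eq:LL} if and only if
\[
(z-x)/\mu\in\conv\{(z-y)/\lambda\mid y\in\prox^2_{\lambda u}(z)\}.
\]
In that case $\nabla g(x)=(z-x)/\mu$.
\end{enumerate}
\end{fact}
\begin{proof}
For a $1$-Lipschitz $v$, the envelope $v_\lambda$ is $1$-Lipschitz, $v-\lambda/2\le v_\lambda\le v$, proximal steps have length at most $\lambda$, and $(v_\lambda)_{\lambda'}=v_{\lambda+\lambda'}$. Applying this to $u$ and $-u_\lambda$, and taking $y=x$ for the bound $g\le u$, gives (a). For (b), see \cite{LL} and \cite[Proposition~II.3]{STP}. Assertion (c) is the optimality condition of the concave outer problem; see \cite[Example~10.32]{RW} and \cite[Corollary~II.4]{STP}.
\end{proof}

Fix an even $\beta\in\mathcal C_c^\infty((-1,1))$ with $\int\beta^2=1$. In any dimension $d$, we let $Z$ be a random vector whose coordinates are independent with density $\beta^2$. Thus $\E Z=0$ and $\|Z\|\le\sqrt d$. Dimension-free bounds for translations of product kernels are known; see, e.g., \cite[Lemma~D.3]{Loginov}. We also need to differentiate in the radius.

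\begin{lemma}[Dimension-free mollification]\label{le:moll}
For continuous $H:\R^d\to\R$, the function $M(z,s):=\E H(z+sZ)$ is $\mathcal C^\infty$ on $\R^d\times(0,\infty)$. If $H$ has a $\Lambda$-Lipschitz gradient on $B(z;s\sqrt d)$, then for $k\ge2$ and $(w,v)\in\R^d\times\R$,
\[
|D^kM(z,s)[(w,v)]^k|\le C_k\Lambda s^{2-k}\big(\|w\|+\sqrt d\,|v|\big)^k,
\]
where $C_k$ depends only on $k$.
\end{lemma}
\begin{proof}
Smoothness follows by differentiating the kernel. By translation and scaling, assume $z=0$, $s=1$ and $\|w\|+\sqrt d|v|=1$. The support of $Z$ lies in the interior of $B(0;\sqrt d)$, so by approximation we may assume that $H$ is smooth.

Put $b_{a,v}(t):=(1+v)^{-1/2}\beta((t-a)/(1+v))$, a unit vector of $L^2(\R)$. The vector $Y_\tau:=\tau w+(1+\tau v)Z$ has density $B_\tau^2$, where $B_\tau(y):=\prod_ib_{\tau w_i,\tau v}(y_i)$. The function $\ell(a,v,a',v'):=\log\langle b_{a,v},b_{a',v'}\rangle$ is smooth near the origin. It attains its maximum $0$ there, so its gradient vanishes there. Now
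\[
\langle B_\tau,B_{\tau'}\rangle=\exp\sum_i\ell(\tau w_i,\tau v,\tau'w_i,\tau'v).
\]
At $\tau=\tau'=0$, the exponent and its first derivatives vanish. Its derivatives of order $j\ge2$ are bounded by $C_j\sum_i(|w_i|+|v|)^j\le C_j$. Applying $\partial_\tau^j\partial_{\tau'}^j$ therefore gives $\|\partial_\tau^jB_\tau\|_{L^2}\le C_j$ at $\tau=0$. By the Leibniz rule and the Cauchy--Schwarz inequality, $\|\partial^j_\tau(B_\tau^2)\|_{L^1}\le C_j$ at $\tau=0$.

Since $w+vZ=(w+vY_\tau)/(1+\tau v)$, we have
\[
\frac{d^2}{d\tau^2}\E H(Y_\tau)=(1+\tau v)^{-2}\int \nabla^2H(y)[w+vy]^2\,B_\tau(y)^2\,dy .
\]
The factor $\nabla^2H(y)[w+vy]^2$ does not depend on $\tau$, and its absolute value is at most $\Lambda$ on the support of $Z$. Differentiate $k-2$ more times at $\tau=0$.
\end{proof}

\begin{lemma}[From pointwise bounds to a H\"older bound]\label{le:holder}
Let $\rho:\R^n\to[0,\infty)$ be $1$-Lipschitz and let $N\ge1$. Suppose that $S:\R^n\to\R$ is $\mathcal C^\infty$ on $\{\rho>0\}$, where it satisfies
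\[
\|D^kS\|\le AN^{(k-2)_+}\rho^{p-k}\qquad(1\le k\le m+1).
\]
Suppose also that $|S(x)-S(z)|\le A\|x-z\|^p$ for all $x$ whenever $\rho(z)=0$. Then $S\in\mathcal C^m(\R^n)$, its derivatives of orders $1,\dots,m$ vanish on $\{\rho=0\}$, and $[S]_p\le4AN^{(p-2)_+}$.
\end{lemma}
\begin{proof}
If $\rho(z)=0$, then $\rho(x)\le\|x-z\|$. Since $p>m$, induction on $k\le m$ shows that $D^kS(z)$ exists, equals zero, and is continuous at $z$.

If $m=1$, the hypotheses do not involve $N$, and we take $N=1$. Let $h=\|x-y\|>0$. If $\rho(x),\rho(y)\le2Nh$, then
\[
\|D^mS(x)-D^mS(y)\|\le2AN^{m-2}(2Nh)^\alpha .
\]
Otherwise $\rho\ge Nh$ on the segment $[x,y]$, and the same difference is at most $AN^{m-1}(Nh)^{\alpha-1}h$. Both bounds are at most $4AN^{p-2}h^\alpha$.
\end{proof}

\section{A high-order envelope with controlled slope}\label{sec:slope}

Neither HOME nor its direct Lasry--Lions analogue is smooth enough.

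\begin{example}[Failure of the single and double envelopes]\label{ex:fail}
For $Q=(-\infty,0]^2$, HOME of the convex function $\iota_Q$ is a multiple of $((x_1)_+^2+(x_2)_+^2)^{p/2}$. It is not $\mathcal C^2$ for any $p$.

For $\gf=\iota_{\{(\pm1,0)\}}$, HOME is not differentiable on $\{x_1=0\}$. Let $p>2$ and $0<\mu<\gamma$, and consider $h(x):=\max_z(\env{\gamma}(z)-\|x-z\|^p/(p\mu))$. For $x=0$ and $z=(0,t)$, the maximand is $(1+t^2)^{p/2}/(p\gamma)-|t|^p/(p\mu)$, so $z=0$ is not optimal. By symmetry there are two distinct maximizers $\pm z$. They give two distinct Fr\'echet subgradients of $h$ at $0$, so $h$ is not differentiable either.
\end{example}

To stay between two envelopes, one should smooth at a radius comparable to the length of the proximal step. That length can jump, for instance where a deep well of HOME meets a nearly flat region. A slowly varying radius is then too large on the flat side, where smoothing may create minima. We therefore attach a ramp to the well, and use it only where its slope dominates that of the envelope.

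\begin{proposition}[Envelope with controlled slope]\label{pr:slope}
Let $\gf$ be proper and lsc, $0<\gamma<\gamma^{\gf,p}$, and $\theta>1$. There are $G:\R^n\to\R$ and a $1$-Lipschitz $\rho:\R^n\to[0,\infty)$ with the following properties:
\begin{enumerate}
\item $\env{\gamma}+c\rho^p/\gamma\le G\le\env{\gamma/\theta}-c\rho^p/\gamma$, and $G=\gf$ on $\{\rho=0\}$;
\item $c\|x-y'\|\le\rho(x)\le C\|x-y\|$ for all $x$, all $y'\in\prox^p_{(\gamma/\theta)\gf}(x)$ and all $y\in\prox^p_{\gamma\gf}(x)$;
\item $|G(x)-G(y)|\le C\gamma^{-1}(\rho(x)+\|x-y\|)^{p-1}\|x-y\|$ for all $x,y$;
\item $\|\zeta\|\ge c\gamma^{-1}\rho(x)^{p-1}$ for all $x$ and all $\zeta\in\widehat\partial G(x)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Multiplying $\gf$ by $p\gamma$, we may assume $p\gamma=1$. Put $\tau:=(\theta-1)/2$ and $a_i:=1+i\tau$ for $i=0,1,2$. Let
\[
e_i(x):=\min_y\big(\gf(y)+a_i\|x-y\|^p\big),
\]
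with minimizer set $P_i(x)$. Thus $e_0=\env{\gamma}$ and $e_2=\env{\gamma/\theta}$. For $i<j$, $z\in P_i(x)$ and $w\in P_j(x)$, testing each problem with the minimizer of the other gives
\begin{equation}\label{eq:gap}
(a_j-a_i)\|x-w\|^p\le e_j(x)-e_i(x)\le(a_j-a_i)\|x-z\|^p .
\end{equation}
Let $\Delta:=e_2-e_1\ge0$ and $A:=2^{p-1}\theta\max\{1,1/\tau\}$. Testing $e_2(y)$ with $w\in P_2(x)$ and using \eqref{eq:gap}, we get
\begin{equation}\label{eq:e2}
e_2(y)\le e_2(x)+A\big(\Delta(x)+\|x-y\|^p\big)\qquad\text{for all }x,y.
\end{equation}
Set $\delta:=1/(4+4A)$, and choose $K=K(p,\theta)$ so large that
\begin{equation}\label{eq:K}
(1+\tau^{1/p}/K)^p\le a_1,\qquad K^p\ge2A,\qquad \delta K\ge2\theta(\delta/\tau)^{(p-1)/p}.
\end{equation}
Define
\begin{equation}\label{eq:G}
R(x):=\sup_y\big(\Delta(y)^{1/p}-K\|x-y\|\big),\qquad G:=\min\{e_1,\;e_2-\delta R^p\},\qquad\rho:=R/K .
\end{equation}

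\emph{Step 1: the function $R$.} Since $y=x$ is allowed, the supremum may be restricted to those $y$ with $K\|x-y\|\le\Delta(y)^{1/p}$. Take such a $y$ and $z\in P_1(y)$. By \eqref{eq:gap}, $\|x-y\|\le\tau^{1/p}\|y-z\|/K$. Hence \eqref{eq:K} gives
\[
e_0(x)\le\gf(z)+\|x-z\|^p\le\gf(z)+a_1\|y-z\|^p=e_1(y).
\]
Combining this with \eqref{eq:e2} and $\Delta\le e_2-e_0$, we find
\[
\Delta(y)\le e_2(y)-e_0(x)\le(1+A)\big(e_2(x)-e_0(x)\big)+\tfrac12\Delta(y),
\]
that is, $2\delta\Delta(y)\le e_2(x)-e_0(x)$. The relevant points $y$ thus form a compact set, and the supremum is attained. Consequently $R$ is finite and $K$-Lipschitz, and
\begin{equation}\label{eq:R}
\Delta\le R^p\le(e_2-e_0)/(2\delta).
\end{equation}

\emph{Step 2: proof of (a) and (b).} Clearly $G\le e_2-\delta R^p$, and $e_2-\delta R^p\ge e_0+\delta R^p$ by \eqref{eq:R}. If $G(x)=e_1(x)$ and $z\in P_1(x)$, then \eqref{eq:gap} gives
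\begin{equation}\label{eq:case1}
\delta R(x)^p\le\Delta(x)\le\tau\|x-z\|^p\le e_1(x)-e_0(x).
\end{equation}
So $G\ge e_0+\delta R^p$ everywhere. Assertion (b) follows from \eqref{eq:gap} and \eqref{eq:R}. If $R(x)=0$, then $\Delta(x)=0$ and $P_2(x)=\{x\}$, so $G(x)=e_2(x)=\gf(x)$.

\emph{Step 3: proof of (c).} We claim that $\|x-z\|\le CR(x)$ for all $z\in P_1(x)\cup P_2(x)$. For $P_2$ this is (b). Let $z\in P_1(x)$, $r:=\|x-z\|$, and $y:=x+t(z-x)$ with $0<t<1$. Then
\[
e_1(y)\le\gf(z)+a_1(1-t)^pr^p\le e_1(x)-tr^p .
\]
Using $e_1\le e_2$, and \eqref{eq:e2} with $x$ and $y$ exchanged, we obtain
\[
tr^p\le e_2(x)-e_1(y)\le(1+A)\Delta(y)+At^pr^p .
\]
If $At^{p-1}\le\frac12$, this gives $\Delta(y)\ge2\delta tr^p$, and so $R(x)\ge((2\delta t)^{1/p}-Kt)r$. As $p>1$, the coefficient is positive for a small $t=t(p,\theta)$. This proves the claim.

For $i=1,2$, testing $e_i(y)$ with $z\in P_i(x)$ now gives, for all $x,y$,
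\[
e_i(y)-e_i(x)\le p\theta\big(CR(x)+\|x-y\|\big)^{p-1}\|x-y\| .
\]
Exchange $x$ and $y$, and recall that $R$ is $K$-Lipschitz. We see that $e_1$, $e_2$ and $R^p$ all satisfy the bound in (c). Hence so does $G$.

\emph{Step 4: proof of (d).} Assume $R(x)>0$. If $G(x)=e_1(x)$, take $z\in P_1(x)$. The function $\gf(z)+a_1\|\cdot-z\|^p$ touches $G$ from above at $x$. By \eqref{eq:case1}, its gradient there has norm at least $cR(x)^{p-1}$.

Otherwise $\Delta(x)<\delta R(x)^p$. A point $y$ attaining the supremum in \eqref{eq:G} is then different from $x$. Also, any $w\in P_2(x)$ satisfies $\|x-w\|\le(\delta/\tau)^{1/p}R(x)$. The function
\[
\psi:=\gf(w)+\theta\|\cdot-w\|^p-\delta\big(\Delta(y)^{1/p}-K\|\cdot-y\|\big)_+^p
\]
touches $G$ from above at $x$ and is differentiable there. By \eqref{eq:K},
\[
\|\nabla\psi(x)\|\ge p\big(\delta K-\theta(\delta/\tau)^{(p-1)/p}\big)R(x)^{p-1}\ge\tfrac12p\delta KR(x)^{p-1}.\qedhere
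\]
\end{proof}

\section{On smooth envelopes of every order}\label{sec:smooth}

\subsection{Smoothing at a fixed scale}

An average of matrices that each have a negative eigenvalue can be positive definite. Part (b) of the next lemma excludes this for the Hessians of a Lasry--Lions envelope, provided the averaging scale is of order $\mu/n$.

\begin{lemma}[Negative curvature survives mollification]\label{le:fixed}
Let $u:\R^n\to\R$ be $1$-Lipschitz and let $0<\sigma\le\mu/\sqrt n$. Put $g:=L_{100\mu,\mu}u$ and $T=T_{\mu,\sigma}u:=\E g(\cdot+\sigma Z)$.
\begin{enumerate}
\item $T$ is $\mathcal C^\infty$ and $1$-Lipschitz, $|T-u|\le100\mu$, and
\[
-\mu^{-1}I\preceq\nabla^2T\preceq(99\mu)^{-1}I,\qquad\|D^kT\|\le C_k\mu^{-1}\sigma^{2-k}\quad(k\ge2).
\]
\item There is an absolute constant $c_*\in(0,\frac14]$ with the following property. Let $0<\kappa\le1$ and $\sigma\le c_*\kappa\mu/n$. Suppose that all Fr\'echet subgradients of $u$ at points of $B(x;101\mu)$ have norm at least $\kappa$. If $\|\nabla T(x)\|\le\kappa/4$, then $\lambda_{\min}(\nabla^2T(x))\le-1/(2\mu)$.
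\end{enumerate}
\end{lemma}
\begin{proof}
(a) This follows from Fact~\ref{fa:LL} and from Lemma~\ref{le:moll} with $v=0$.

(b) Let $C_3\ge1$ be the absolute constant in (a), and put $c_*:=1/(65C_3)$. Since $\|\nabla T-\nabla g\|\le\sigma\sqrt n/\mu\le\kappa/4$, we have $\|\nabla g(x)\|\le\kappa/2$.

Let $z$ attain the maximum in \eqref{eq:LL}, where $\lambda=100\mu$. By Fact~\ref{fa:LL}(c), $\nabla g(x)=(z-x)/\mu$ is a convex combination of vectors $\xi_i=(z-y_i)/\lambda$ with $y_i\in\prox^2_{\lambda u}(z)$. We have $\xi_i\in\widehat\partial u(y_i)$ and $\|y_i-x\|\le101\mu$, so $\|\xi_i\|\ge\kappa$. Put $x_i:=z-\mu\xi_i$. Then $x$ is a convex combination of the $x_i$, and $\|x_i-x\|\ge\kappa\mu/2$. By Fact~\ref{fa:LL}(c) again, the same point $z$ is optimal for every $x_i$. Hence
\[
F:=g-u_\lambda(z)+\frac{\|\cdot-z\|^2}{2\mu}
\]
is nonnegative and vanishes at every $x_i$. It is convex, with a $(2/\mu)$-Lipschitz gradient. Thus $\bar F:=\E F(\cdot+\sigma Z)$ is convex and nonnegative, and
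\begin{equation}\label{eq:vertex}
\bar F(x_i)\le n\sigma^2/\mu\le c_*\kappa\sigma,\qquad\nabla^2\bar F=\nabla^2T+\mu^{-1}I .
\end{equation}

As $x\in\conv\{x_i\}$, some $i$ satisfies $\langle\nabla\bar F(x),x_i-x\rangle\ge0$. Let $\ell:=\|x_i-x\|$ and $f(t):=\bar F(x+t(x_i-x)/\ell)$, so that $f'(0)\ge0$. Suppose the conclusion fails. Then $f''(0)>1/(2\mu)$. Since $|f'''|\le C_3/(\mu\sigma)$, we get $f''\ge1/(4\mu)$ on $[0,t_0]$, where $t_0:=\sigma/(4C_3)\le\ell/2$. Convexity and $f\ge0$ now give
\[
\bar F(x_i)=f(\ell)\ge f'(t_0)\frac{\ell}{2}\ge\frac{t_0}{4\mu}\cdot\frac{\kappa\mu}{4}=\frac{\kappa\sigma}{64C_3}.
\]
This contradicts \eqref{eq:vertex}.
\end{proof}

\subsection{Smooth envelopes of lsc functions}

The following is our main result. The two choices of interest are $N=\sqrt n$ and $N=n$.

\begin{theorem}[Smooth envelope]\label{th:main}
Let $p>1$ and $\theta>1$. Let $\gf:\R^n\to\R\cup\{+\infty\}$ be proper and lsc, let $0<\gamma<\gamma^{\gf,p}$, and let $N\ge\sqrt n$. There are $S\in\mathcal C^m(\R^n)$ and a $1$-Lipschitz $\rho:\R^n\to[0,\infty)$ such that the following hold.
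\begin{enumerate}
\item $\env{\gamma}\le S\le\env{\gamma/\theta}$ and $[S]_p\le CN^{(p-2)_+}/\gamma$.
\item $c\|x-y'\|\le\rho(x)\le C\|x-y\|$ for all $x$, all $y'\in\prox^p_{(\gamma/\theta)\gf}(x)$ and all $y\in\prox^p_{\gamma\gf}(x)$.
\item On $\{\rho=0\}$ we have $S=\gf$ and $D^kS=0$ for $1\le k\le m$. On $\{\rho>0\}$ the function $S$ is $\mathcal C^\infty$, and $\|D^kS\|\le C_kN^{(k-2)_+}\rho^{p-k}/\gamma$ for all $k\ge1$.
\item If $N\ge n$, then at every $x$ with $\rho(x)>0$,
\[
\|\nabla S(x)\|\ge\frac c\gamma\,\rho(x)^{p-1}\qquad\text{or}\qquad\lambda_{\min}(\nabla^2S(x))\le-\frac c\gamma\,\rho(x)^{p-2}.
\]
\end{enumerate}
The constants are independent of $\gf$, $\gamma$, $n$ and $N$.
\end{theorem}
\begin{proof}
Take $G$ and $\rho$ from Proposition~\ref{pr:slope}. This gives (b). Multiply $G$ by $c\gamma$ for a suitable constant $c$. Then there is $\kappa=\kappa(p,\theta)\in(0,1]$ such that, for every $x$,
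\begin{equation}\label{eq:norm}
\begin{gathered}
G\text{ is $\rho(x)^{p-1}$-Lipschitz on }B(x;\rho(x)/2),\\
\|\zeta\|\ge\kappa\rho(x)^{p-1}\quad\text{whenever }\zeta\in\widehat\partial G(y)\text{ and }y\in B(x;\rho(x)/2).
\end{gathered}
\end{equation}
In this normalization we construct $S$ with $|S-G|\le\eta\rho^p$, where $\eta=\eta(p,\theta)$ is the margin given by Proposition~\ref{pr:slope}(a). We prove the derivative estimates without the factor $1/\gamma$. Undoing the normalization then gives the theorem.

We use two constants, chosen in this order and depending only on $p$ and $\theta$. The first is $q>1$, so close to $1$ that $q^2\le2$, $q^{2|p-2|}\le2$, and \eqref{eq:close} below holds. The second is a small $\mu\le10^{-4}$.

\emph{Step 1: construction.} For $j\in\mathbb Z$, put
\[
t_j:=q^j,\qquad\mu_j:=\mu t_j^{2-p},\qquad\sigma_j:=\frac{c_*\kappa\mu}{4N}\,t_j,
\]
and define
\[
g_j(x):=\max_{\|z-x\|\le t_j/20}\ \min_{\|y-z\|\le t_j/20}\Big(G(y)+\frac{\|y-z\|^2}{200\mu_j}-\frac{\|z-x\|^2}{2\mu_j}\Big),\qquad T_j:=\E g_j(\cdot+\sigma_jZ).
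\]
We glue these functions with a partition of unity indexed by scale alone. Let $\omega:\R\to[0,1]$ be smooth, equal to $1$ on $[q^{-1},q]$, and supported in $[q^{-3/2},q^{3/2}]$. Put
\[
\rho_j:=T_{\epsilon t_j,\,\epsilon t_j/N}\,\rho,\qquad\omega_j:=\omega(\rho_j/t_j).
\]
We have $|\rho_j-\rho|\le100\epsilon t_j$. So for a small $\epsilon=\epsilon(q)$, the function $\omega_j$ equals $1$ where $q^{-1/2}\le\rho/t_j\le q^{1/2}$, and its support lies in $\{q^{-2}<\rho/t_j<q^2\}$. On $\{\rho>0\}$ the sum $\sum_i\omega_i$ is locally finite, with values in $[1,4]$. Define
\[
\chi_j:=\frac{\omega_j}{\sum_i\omega_i},\qquad S:=\sum_j\chi_jT_j\ \text{ on }\{\rho>0\},\qquad S:=G\ \text{ on }\{\rho=0\}.
\]

\emph{Step 2: reduction to unit scale.} Fix $x_0$ with $r:=\rho(x_0)>0$. Replacing $G$, $\rho$, $t_j$ by $r^{-p}G(r\,\cdot)$, $r^{-1}\rho(r\,\cdot)$, $t_j/r$ replaces $S$ by $r^{-p}S(r\,\cdot)$. The pointwise estimates to be proved are invariant under this change. So we assume $\rho(x_0)=1$, with $(t_j)$ a geometric sequence of ratio $q$.

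Near $x_0$, only the indices in $J:=\{j\mid q^{-2}<t_j<q^2\}$ contribute, and $|J|\le4$. For $j\in J$, both $t_j$ and $\mu_j/\mu$ lie in $[\frac12,2]$, and $\sigma_j\le c_*\kappa\mu_j/N$. Note that $(k-2)_++(l-2)_+\le(k+l-2)_+$. Hence Lemma~\ref{le:fixed}(a) and the chain and Leibniz rules give
\begin{equation}\label{eq:chi}
\|D^k\chi_j(x_0)\|\le C(k,q)\,N^{(k-2)_+}.
\end{equation}

Let $u$ be a $1$-Lipschitz extension of $G|_{B(x_0;1/2)}$ to $\R^n$. For $j\in J$ and $x\in B(x_0;\frac14)$, the formula for $g_j(x)$ involves only points $y\in B(x_0;\frac12)$. So $G$ may be replaced by $u$ in it. The two constraints can then be dropped, by Fact~\ref{fa:LL}(a) and $100\mu_j\le t_j/20$. Therefore $T_j=T_{\mu_j,\sigma_j}u$ near $x_0$, and we identify these two functions.

For $i,j\in J$, Fact~\ref{fa:LL}(a) gives, on all of $\R^n$,
\[
|T_i-T_j|\le51|\mu_i-\mu_j|+\sqrt n\,|\sigma_i-\sigma_j|\le C(p)(q-1)\mu .
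\]
Also $\|\nabla^2(T_i-T_j)\|\le4/\mu$. Landau's inequality $\|\nabla f\|_\infty^2\le4\|f\|_\infty\|\nabla^2f\|_\infty$ gives $\|\nabla T_i-\nabla T_j\|\le C(p)\sqrt{q-1}$. We can thus fix $q$, independently of $\mu$, so that
\begin{equation}\label{eq:close}
\|\nabla T_i-\nabla T_j\|\le\kappa/16\qquad(i,j\in J).
\end{equation}

\emph{Step 3: the alternative in (d).} Choose $i\in J$ with $\chi_i(x_0)\ge\frac14$. Near $x_0$,
\begin{equation}\label{eq:split}
S=T_i+\sum_{j\in J}\chi_j(T_j-T_i),\qquad|T_j-T_i|\le400\mu .
\end{equation}
By \eqref{eq:chi} and \eqref{eq:close}, there is $C'=C'(q)$, independent of $\mu$, such that at $x_0$
\[
\|\nabla S-\nabla T_i\|\le\frac\kappa{16}+C'\mu,\qquad\Big\|\nabla^2S-\sum_{j\in J}\chi_j\nabla^2T_j\Big\|\le C'.
\]
Fix $\mu$ so small that $200\mu\le\eta$, $C'\mu\le\kappa/16$ and $25\mu(C'+1)\le1$.

Let $N\ge n$. If $\|\nabla T_i(x_0)\|>\kappa/4$, then $\|\nabla S(x_0)\|\ge\kappa/8$. Otherwise Lemma~\ref{le:fixed}(b) applies, by \eqref{eq:norm}. It gives a unit vector $e$ with $\nabla^2T_i(x_0)[e]^2\le-1/(4\mu)$. Every $j\in J$ satisfies $\nabla^2T_j\preceq\frac{2}{99\mu}I$, so
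\[
\nabla^2S(x_0)[e]^2\le-\frac1{16\mu}+\frac2{99\mu}+C'\le-\frac1{25\mu}+C'\le-1 .
\]
This proves (d).

\emph{Step 4: the remaining bounds.} By Lemma~\ref{le:fixed}(a), $|S(x_0)-G(x_0)|\le200\mu\le\eta$, and $\|D^kT_j\|\le C_kN^{(k-2)_+}$ for $k\ge1$. With \eqref{eq:chi} and \eqref{eq:split}, this gives $\|D^kS(x_0)\|\le C_kN^{(k-2)_+}$. After scaling back, we have $|S-G|\le\eta\rho^p$ and the bounds of (c) on $\{\rho>0\}$. If $\rho(z)=0$, Proposition~\ref{pr:slope}(c) yields
\[
|S(x)-S(z)|\le\eta\rho(x)^p+|G(x)-G(z)|\le C\|x-z\|^p .
\]
Lemma~\ref{le:holder} completes the proof of (a) and (c).
\end{proof}

\subsection{Smooth envelopes of convex functions}

A partition of unity does not preserve convexity. In the convex case we instead treat the smoothing radius as a variable and minimize over it.

\begin{theorem}[Convex smooth envelope]\label{th:convex}
Let $p>1$, $\theta>1$ and $\gamma>0$, and let $\gf$ be proper, lsc and convex. There is a convex $S\in\mathcal C^m(\R^n)$, of class $\mathcal C^\infty$ outside $\argmin\gf$, with
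\[
\env{\gamma}\le S\le\env{\gamma/\theta},\qquad[S]_p\le Cn^{(p-2)_+/2}/\gamma .
\]
\end{theorem}
\begin{proof}
We have $(a\gf)^p_\gamma=a\env{a\gamma}$ for $a>0$. So it suffices to treat one value of $\gamma$, depending only on $p$ and $\theta$.

\emph{Step 1: an envelope in one more variable.} Let $d:=n+1$. Define $F(x,t):=\min_{\|y-x\|\le t}\gf(y)$ for $t\ge0$, and $F:=+\infty$ for $t<0$. This function is proper, lsc and convex on $\R^d$. Let $H:=F^p_1$ be its HOME, which is finite and convex. Put $\xi(z):=z-\prox^p_F(z)$, $s(z):=\|\xi(z)\|$ and $\mathcal J(\xi):=\|\xi\|^{p-2}\xi$. The convex function $H$ is touched from above by a differentiable function at every point. Hence it is $\mathcal C^1$, and
\[
\nabla H(z)=\mathcal J(\xi(z))\in\partial F(z-\xi(z)).
\]

The map $\xi$ is $L$-Lipschitz with $L:=\max\{p-1,1/(p-1)\}$. To see this, let $\xi=\xi(z)\ne\xi'=\xi(z')$. Then $\mathcal J(\xi)-\mathcal J(\xi')=A(\xi-\xi')$, where $A$ is the average of $D\mathcal J$ over the segment $[\xi',\xi]$. This integral converges because $p>1$, and $A$ is symmetric positive definite with condition number at most $L$. Monotonicity of $\partial F$ gives $\langle A(\xi-\xi'),\xi-\xi'\rangle\le\langle A(\xi-\xi'),z-z'\rangle$, and the claim follows.

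For $t\ge0$, the distance from $(x,t)$ to the cone $\{(x',t')\mid\|x'-y\|\le t'\}$ is $(\|x-y\|-t)_+/\sqrt2$. Therefore
\begin{equation}\label{eq:H}
H(x,t)=\min_y\Big(\gf(y)+\frac{2^{-p/2}}p(\|x-y\|-t)_+^p\Big)\qquad(t\ge0).
\end{equation}
For $t>0$ and an optimal $y$, the expression on the right touches $H$ from above and is differentiable in $(x,t)$. This gives
\begin{equation}\label{eq:Ht}
\partial_tH=-\|\nabla_xH\|=-s^{p-1}/\sqrt2
\end{equation}
for $t>0$, and by continuity for $t=0$.

\emph{Step 2: definition of $S$.} Let $\epsilon=\epsilon(p,\theta)\in(0,\frac12)$ be small, and put $W:=\epsilon Z/\sqrt d$, so that $\|W\|\le\epsilon$. Define
\[
\Psi(x,t):=\E H\big((x,t)+tW\big)+\frac{t^p}{p\sqrt2},\qquad S(x):=\min_{t\ge0}\Psi(x,t).
\]
The function $\Psi$ is jointly convex, so $S$ is convex. It is strictly convex in $t$, and coercive in $t$ locally uniformly in $x$. So the minimizer $t(x)$ is unique and continuous. By \eqref{eq:H},
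\[
H(x,(1+2\epsilon)t)\le H\big((x,t)+tW\big)\le H(x,(1-2\epsilon)t).
\]
For $\nu>0$ and $r\ge0$, homogeneity gives
\[
\min_{t\ge0}\big(2^{-p/2}(r-\nu t)_+^p+t^p/\sqrt2\big)=r^p/\Gamma(\nu),
\]
with $\Gamma$ positive and continuous. Exchanging the minima over $t$ and $y$, we get $\env{\Gamma(1+2\epsilon)}\le S\le\env{\Gamma(1-2\epsilon)}$. For small $\epsilon$, this gives the required inequalities with $\gamma:=\Gamma(1+2\epsilon)$.

\emph{Step 3: the optimal radius.} Suppose $t(x)=0$. Then $0\le\partial_t\Psi(x,0)=-s(x,0)^{p-1}/\sqrt2$, so $\xi(x,0)=0$ and $0\in\partial F(x,0)$. Thus $x$ minimizes $\gf$, and Step 2 gives
\begin{equation}\label{eq:zero}
0\le S(y)-S(x)\le C\|y-x\|^p\qquad\text{for all }y.
\end{equation}

Suppose $t=t(x)>0$. On the ball $B:=B((x,t);\epsilon t)$, the function $s$ differs from $s_0:=s(x,t)$ by at most $L\epsilon t$. By \eqref{eq:Ht} and $\|\nabla H\|=s^{p-1}$, the equation $\partial_t\Psi=0$ implies
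\[
(1-2\epsilon)(s_0-L\epsilon t)_+^{p-1}\le t^{p-1}\le(1+2\epsilon)(s_0+L\epsilon t)^{p-1}.
\]
For small $\epsilon$, it follows that $t/2\le s\le2t$ on $B$. So on $B$, the gradient $\nabla H=\mathcal J\circ\xi$ is bounded by $(2t)^{p-1}$ and is $Ct^{p-2}$-Lipschitz. Apply Lemma~\ref{le:moll} with radius $\epsilon t/\sqrt d$ and directions $(w,\epsilon w_d/\sqrt d)$. At $(x,t(x))$, we obtain
\begin{equation}\label{eq:Psi}
\|D^k\Psi\|\le C_kn^{(k-2)/2}t^{p-k}\quad(k\ge2),\qquad\partial_t^2\Psi\ge(p-1)t^{p-2}/\sqrt2 ,
\end{equation}
where the last inequality uses the convexity of the first term of $\Psi$.

\emph{Step 4: derivatives of $S$.} By the implicit function theorem, $t(\cdot)$ and $S$ are $\mathcal C^\infty$ where $t(x)>0$. There $\nabla S=\nabla_x\Psi(x,t(x))$ has norm at most $(2t(x))^{p-1}$. Fix such a point $x_0$, and put $t_0:=t(x_0)$, $h:=t_0/\sqrt n$, and
\[
\widetilde\Psi(z):=h^{-2}t_0^{2-p}\,\Psi\big((x_0,t_0)+hz\big).
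\]
By \eqref{eq:Psi}, $\|D^k\widetilde\Psi(0)\|\le C_k$ for $k\ge2$, and $\partial_t^2\widetilde\Psi(0)\ge c$. Let $\tilde t(x)$ and $\widetilde S(x)$ be the minimizer and the minimum of $\widetilde\Psi(x,\cdot)$. Differentiate the identities
\[
\partial_t\widetilde\Psi(x,\tilde t(x))=0,\qquad\nabla\widetilde S(x)=\nabla_x\widetilde\Psi(x,\tilde t(x))
\]
repeatedly. Only derivatives of $\widetilde\Psi$ of order at least two occur. By induction, $\|D^k\tilde t(0)\|\le C_k$ for $k\ge1$, and $\|D^k\widetilde S(0)\|\le C_k$ for $k\ge2$. In the original variables,
\[
\|\nabla t(x_0)\|\le C,\qquad\|D^kS(x_0)\|\le C_kn^{(k-2)/2}t_0^{p-k}\quad(k\ge2).
\]
The continuous function $t(\cdot)\ge0$ is therefore $C$-Lipschitz on $\R^n$. In view of \eqref{eq:zero}, Lemma~\ref{le:holder} applies with $\rho=t(\cdot)/C$ and $N=\sqrt n$.
\end{proof}

\subsection{Optimality}

The orthant is Wells' example \cite{Wells} of an obstruction to smoothing in Hilbert space. Lindeberg's replacement argument \cite{Lindeberg} makes the obstruction quantitative.

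\begin{theorem}[Lower bound]\label{th:lower}
Let $Q=(-\infty,0]^n$ and $\gf=\iota_Q$. Every $S\in\mathcal C^m(\R^n)$ with $\env{\gamma}\le S\le\gf$ satisfies $[S]_p\ge c(p)\,n^{(p-2)_+/2}/\gamma$. No such $S$ is of H\"older class of order $p'>p$ near the origin.
\end{theorem}
\begin{proof}
We have $S=0$ on $Q$, and $S(x)\ge\|x_+\|^p/(p\gamma)$ everywhere. Give the points $1-j$, $0\le j\le m+1$, the weights $2^{-m}\binom{m+1}{j}$. The even $j$ define a probability law $\nu_0$, and the odd $j$ define a probability law $\nu_1$. A finite difference of order $m+1$ annihilates polynomials of degree at most $m$. So the two laws have the same moments up to order $m$. Both are supported in $[-m,m]$, the law $\nu_1$ is supported in $(-\infty,0]$, and $\nu_0(\{1\})=2^{-m}$.

Let $1\le l\le n$. Let $X$ and $Y$ be independent vectors whose first $l$ coordinates are independent with laws $\nu_0$ and $\nu_1$, respectively, and whose other coordinates vanish. Replace the coordinates of $X$ by those of $Y$, one at a time. At each step, expand $S$ to order $m$ about $0$ in that coordinate. The polynomial parts have equal expectations, and each of the two remainders is at most $m^p[S]_p$. Since $S(Y)=0$, Jensen's inequality gives
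\[
\frac{(2^{-m}\sqrt l)^p}{p\gamma}=\frac{\|\E X_+\|^p}{p\gamma}\le\E S(X)\le2lm^p[S]_p .
\]
Take $l=n$ if $p\ge2$, and $l=1$ otherwise.

Finally, $t\mapsto S(t,0,\dots,0)$ vanishes for $t\le0$ and is at least $t^p/(p\gamma)$ for $t>0$. H\"older regularity of order $p'>p$ would make it $O(t^{p'})$, which is impossible.
\end{proof}

\section{Smooth envelopes for nonsmooth optimization}\label{sec:opt}

In this section, $S$ is the function of Theorem~\ref{th:main} with $N=n$. Let $\Crit_2(S)$ be the set of its critical points that are not strict saddles. For $p>2$, this is the set of \emph{second-order stationary points}, where $\nabla S=0$ and $\nabla^2S\succeq0$. We first obtain a counterpart of the chain of reference points in \cite{KA}, now for a globally smooth function.

\begin{corollary}[Reference points]\label{co:chain}
Under the assumptions of Theorem~\ref{th:main}, $\inf S=\inf\gf$ and
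\[
\argmin\gf=\argmin S\subseteq\Crit_2(S)\subseteq\Fix(\prox^p_{(\gamma/\theta)\gf})\subseteq\Fcrit(\gf)\subseteq\Mcrit(\gf).
\]
Every local minimizer of $S$ is a local minimizer of $\gf$ with the same value. If $p>2$, then also $\Fix(\prox^p_{\gamma\gf})\subseteq\Crit_2(S)$.
\end{corollary}
\begin{proof}
The two equalities follow from $\env{\gamma}\le S\le\gf$ and Fact~\ref{fa:home}(c). By Theorem~\ref{th:main}(d), $\Crit_2(S)\subseteq\{\rho=0\}$. By (c), these sets are equal when $p>2$. By (b), the set $\{\rho=0\}$ lies between the two fixed-point sets. Fixed points are Fr\'echet critical by Fact~\ref{fa:home}(b). If $x$ is a local minimizer of $S$, then $\rho(x)=0$. So $\gf(x)=S(x)\le S(y)\le\gf(y)$ for $y$ near $x$.
\end{proof}

Some extra critical points are unavoidable. For $\gf=\iota_{\{\pm1\}}$ on $\R$, any differentiable surrogate with the same minimizers has one in $(-1,1)$. What the theorem ensures is that all extra critical points are strict saddles. Such points are avoided by second-order methods \cite{NP} and by randomly initialized gradient descent \cite{Lee}.

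For semialgebraic functions, a large order also removes the degenerate saddles of $\gf$ itself. The additional ingredient is a standard \L ojasiewicz-type estimate.

\begin{theorem}[Second-order stationary points are local minimizers]\label{th:semialg}
Let $\gf$ be proper, lsc, semialgebraic and bounded below. There is $p_0\ge2$ such that, for all $p>p_0$, $\gamma>0$ and $\theta>1$, every point with $\nabla S(x)=0$ and $\nabla^2S(x)\succeq0$ is a local minimizer of $\gf$.
\end{theorem}
\begin{proof}
For $x\in\dom\gf$ and $r>0$, let $v(x,r):=\gf(x)-\min_{\|y-x\|\le r}\gf(y)$. By the Tarski--Seidenberg theorem, the graph of $v$ is described by sign conditions on finitely many polynomials $P_i(x,r,s)$. Let $p_0\ge2$ bound the sum of their degrees.

Fix $x\in\dom\gf$. Let $P(r,s)$ be the product of those $P_i(x,\cdot,\cdot)$ that are not identically zero. Then $P(r,v(x,r))=0$ for all $r>0$, since otherwise the graph of $v(x,\cdot)$ would contain an open subset of the plane.

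Suppose that $x$ is not a local minimizer. Then $v(x,r)>0$ for all $r>0$. So we may divide $P$ by a power of $s$ and assume $P(\cdot,0)\not\equiv0$. For small $r$, and constants $c_x,C_x>0$ depending on $x$,
\[
c_xr^{p_0}\le|P(r,0)|=|P(r,0)-P(r,v(x,r))|\le C_x\,v(x,r).
\]
On the other hand, each $x\in\Crit_2(S)$ is a proximal fixed point by Corollary~\ref{co:chain}. It therefore satisfies $v(x,r)\le\theta r^p/(p\gamma)$. For $p>p_0$, the two bounds are incompatible.
\end{proof}

\begin{example}[No fixed order suffices]\label{ex:order}
Let $\gf(x)=x^q+\iota_{[-1,1]}(x)$ with $q\ge3$ odd, and let $1<p\le q$. For small $\gamma$ and $x,y\in[-1,1]$, we have $|x-y|^p/(p\gamma)\ge2^{q-1}|x-y|^q$. Hence $\env{\gamma}(x)\ge-2^{q-1}|x|^q$ on $[-1,1]$. Every function between $\env{\gamma}$ and $\gf$ is thus $O(|x|^q)$ at the origin. If it is twice differentiable there, the origin is second-order stationary, although it does not minimize $\gf$ locally.
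\end{example}

The quantitative form of Theorem~\ref{th:main}(d) turns smooth complexity bounds into nonsmooth ones. We illustrate this for $p=3$.

\begin{corollary}[Cubic Newton method on the envelope]\label{co:cubic}
Let $\gf$ be proper, lsc and bounded below, and let $p=3$. Let $L=Cn/\gamma$ be the bound on $[S]_3$ in Theorem~\ref{th:main}. Starting from $x^0\in\dom\gf$, let $x^{k+1}-x^k$ minimize
\[
h\mapsto\langle\nabla S(x^k),h\rangle+\tfrac12\nabla^2S(x^k)[h]^2+\tfrac L6\|h\|^3 .
\]
Every cluster point of $\{x^k\}$ is a proximal fixed point of $\gf$. For $\epsilon>0$, there are an index $k\le1+Cn^2\gamma(\gf(x^0)-\inf\gf)/\epsilon^3$ and a point $y$ with
\[
\|x^k-y\|\le\epsilon,\qquad\dist(0,\widehat\partial\gf(y))\le\theta\epsilon^2/\gamma .
\]
\end{corollary}
\begin{proof}
Let $r_k:=\|x^{k+1}-x^k\|$. Nesterov and Polyak \cite{NP} show, for a function with an $L$-Lipschitz Hessian, that
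\[
S(x^k)-S(x^{k+1})\ge\tfrac L{12}r_k^3,\qquad\|\nabla S(x^{k+1})\|\le Lr_k^2,\qquad\nabla^2S(x^{k+1})\succeq-\tfrac32Lr_kI .
\]
By Theorem~\ref{th:main}(d), $\rho(x^{k+1})\le Cnr_k$. Summing over $k$ gives
\[
\sum_{k\ge1}\rho(x^k)^3\le Cn^2\gamma\big(\gf(x^0)-\inf\gf\big).
\]
Both claims follow from Theorem~\ref{th:main}(b) and Fact~\ref{fa:home}(b), with $y\in\prox^3_{(\gamma/\theta)\gf}(x^k)$.
\end{proof}

Up to the factor $Cn^2$, this is the iteration bound proved in \cite{KA} for the high-order proximal-point algorithm.

\begin{remark}[Cost of evaluation]\label{re:cost}
Corollary~\ref{co:cubic} counts evaluations of derivatives of $S$. Kornowski and Shamir \cite[Theorem~1]{KS} prove that getting near an approximately stationary point of a Lipschitz function needs, in the worst case, a number of local queries exponential in $n$. Consequently, no construction with the properties in Theorem~\ref{th:main} for $p=3$ and $N=n$ can be evaluated with polynomially many local queries to a general $\gf$. The Lasry--Lions envelope has the same limitation \cite{KS}.
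\end{remark}

\begin{example}[Nesterov--Chebyshev--Rosenbrock function]
Consider
\[
\gf(x)=\tfrac14|x_1-1|+\sum_{i=1}^{n-1}\big|x_{i+1}-2|x_i|+1\big| ,
\]
whose planar case is a test problem in \cite{KA}. It has $2^{n-1}$ Clarke critical points, but its only Mordukhovich critical point is the minimizer $(1,\dots,1)$ \cite{GO}. By Corollary~\ref{co:chain}, for every $n$, $p$ and $\gamma$, each critical point of $S$ other than this minimizer is a strict saddle.
\end{example}

\section{Discussion}\label{sec:disc}

Between any two high-order Moreau envelopes of the same order $p$ lies a function of H\"older class $p$, and in general none of a higher class. This function can be chosen so that its only new critical points are strict saddles. The assumptions of calmness and $q$-prox-regularity in \cite{KA}, and the restriction $p\le q$, concern the smoothness of HOME itself. A smooth surrogate with the same minimizers exists without them. The order $p$ has two roles: it sets the number of derivatives, and it determines which degenerate saddles are removed.

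The dependence on $n$ is optimal in three cases: when $p\le2$, when $\gf$ is convex, and when no condition is placed on critical points. In the remaining case, Theorem~\ref{th:main}(d) is obtained with the bound $n^{p-2}$, whereas our lower bound is $n^{(p-2)/2}$. We do not know the correct exponent there. In view of Remark~\ref{re:cost}, it would also be useful to identify structured nonconvex problems for which such envelopes can be evaluated efficiently.

\end{document}
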